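# HYBRID STEEPEST DESCENT WITHOUT STRONG CONVEXITY: THE EXACT ERROR RADIUS AND DENSE ORBITS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the hybrid steepest-descent algorithm for a convex objective with Lipschitz gradient on a separable Hilbert space. The constraints are multivalued demicontractive mappings with the endpoint and demiclosedness properties. The steps are vanishing and nonsummable, the relaxations stay away from zero, and the solution is unique and is not an unconstrained minimizer. For coercive objectives we determine the worst asymptotic error exactly, and it does not depend on the steps. Every ball of smaller radius about the solution can consist of weak cluster points of one run, even for a single-valued, $(1+\varepsilon)$-Lipschitz, quasi-nonexpansive mapping chosen according to the steps. For least squares with an injective operator, either the objective is strongly convex or some such mapping has a run that is norm dense in the whole space.

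## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $\Phi:\mathcal H\to\mathbb R$ be convex and bounded below, with a Lipschitz gradient. Given the common fixed point set $\Pi$ of finitely many mappings, consider the problem

$$\text{minimize }\Phi(u)\quad\text{subject to }u\in\Pi.\tag{1.1}$$

Yamada's hybrid steepest-descent algorithm (HSDA) [12] solves (1.1) for nonexpansive mappings and strongly convex $\Phi$. Maingé [9] treated a demicontractive mapping $S$ by the relaxed iteration

$$z_k=x_k-\alpha_k\nabla\Phi(x_k),\qquad x_{k+1}=(1-\beta)z_k+\beta Sz_k.\tag{1.2}$$

Our starting point is [1], which carries (1.2) over to finite families of multivalued demicontractive mappings, again for strongly convex $\Phi$.

The closest results without strong convexity make other assumptions. Ogura and Yamada [10] work in finite dimension with a bounded fixed point set. In infinite dimension, related methods converge weakly under the Attouch–Czarnecki condition [2], which ties the steps to the geometry of the constraint; see [5, 6] for recent results. This leaves the following question.

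*If strong convexity is removed from [1] and nothing is added about the mappings, can a good choice of steps still secure weak convergence, or convergence of the values?*

The answer is no, and the size of the failure can be computed. Define

$$r_\Phi(u):=\sup\Big\{\limsup_n\|u_n-u\|:\ u_n\rightharpoonup u,\ \Phi(u_n)\to\Phi(u)\Big\}\in[0,\infty].\tag{1.3}$$

The equality $r_\Phi(u)=0$ is the Kadec property of $\Phi$ at $u$ (cf. [4]). Suppose that $\mathcal H$ is separable, that $\nabla\Phi(\bar u)\ne0$, and that any parameters satisfying (C1)–(C3) below are given. For problems with unique solution $\bar u$, we prove the following.

* Every bounded run satisfies $\limsup_k\|x_k-\bar u\|\le r_\Phi(\bar u)$.
* If $0<r<r_\Phi(\bar u)$, there is a multivalued *nonexpansive* mapping with a run that has every point of the ball of radius $r$ about $\bar u$ as a strong cluster point.
* The same holds for weak cluster points with a single-valued, $(1+\varepsilon)$-Lipschitz, quasi-nonexpansive mapping. If $r_\Phi(\bar u)=\infty$, such a mapping can have a norm dense run, even one that starts at $\bar u$.

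These mappings satisfy all the assumptions on mappings in [1]. In the known counterexamples [3, 7, 8] for other fixed point iterations, weak convergence survives and only norm convergence fails. Our constructions use the classical gliding hump technique. The gradient steps slowly carry the iterate away from $\bar u$ along a nearly flat direction of $\Phi$, and the mapping then turns this displacement towards a chosen target.

Section 2 sets up the basic mappings, Section 3 proves the upper and lower bounds, and Section 4 applies them to concrete objectives.

## 2. PRELIMINARIES

Let $CB(\mathcal H)$ be the family of nonempty closed bounded subsets of $\mathcal H$, with the Hausdorff metric $d_H$. Fix $\eta\in[0,1)$. We call $S_1,\dots,S_N:\mathcal H\to CB(\mathcal H)$ *admissible* if $\Pi=\bigcap_i Fix(S_i)\neq\emptyset$ and each $S=S_i$ has the following three properties.

* *Endpoint condition:* $Sp=\{p\}$ for $p\in Fix(S)$.
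* *Demicontractivity:* $d_H(Sx,Sp)^2\le\|x-p\|^2+\eta\,d(x,Sx)^2$ for $x\in\mathcal H$ and $p\in Fix(S)$.
* *Demiclosedness:* if $x_n\rightharpoonup x$, $w_n\in Sx_n$ and $x_n-w_n\to0$, then $x\in Fix(S)$.

Given weights $h_i>0$ with sum $1$, a *run* of the algorithm of [1] is a sequence satisfying

$$z_k=x_k-\alpha_k\nabla\Phi(x_k),\qquad x_{k+1}=(1-\beta_k)z_k+\beta_k\sum_{i=1}^Nh_iw_k^{(i)},\qquad w_k^{(i)}\in S_iz_k.\tag{2.4}$$

Runs start at time $0$ unless stated otherwise. The following conditions are in force everywhere.

* (C1) $0<\beta_*\le\beta_k\le(1-\eta)/2$.
* (C2) $\alpha_k\ge0$ and $\alpha_k\to0$.
* (C3) $\sum_k\alpha_k=\infty$.
* (C4) $\nabla\Phi$ is $L$-Lipschitz, with $L>0$.

These are the conditions of [1], with the lower bound $\beta_*$ added and the strong convexity condition (C5) omitted. Our examples have $N=1$ and are quasi-nonexpansive, so they are admissible for every $\eta$.

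We often use the following observation, which follows by induction on $k$.

**(P)** *If single-valued mappings with a common Lipschitz constant converge pointwise, then their runs from a fixed initial point and time converge, for each $k$, to the run of the limit mapping.*

In all lemmas and proofs we translate $\bar u$ to $0$ and write $g=\nabla\Phi(0)$.

**Lemma 2.1.** *Let $0<R<r_\Phi(0)$, and let $F$ be a finite-dimensional subspace with $g\notin F$. There are unit vectors $e^n\perp F$ such that $e^n\rightharpoonup0$ and $\langle\nabla\Phi(Re^n),e^n\rangle<0$.*

*Proof.* The function $D(x)=\Phi(x)-\Phi(0)-\langle g,x\rangle$ is convex and nonnegative, and $D(0)=0$. Hence it is nondecreasing along rays from $0$. Fix $R'\in(R,r_\Phi(0))$. By (1.3) there are unit vectors $v_m\rightharpoonup0$ with $D(R'v_m)\to0$. Their projections on $F$ tend to $0$ in norm, and $D$ is Lipschitz on bounded sets, so we may assume $v_m\perp F$. Since $\|\nabla D\|^2\le2LD$, we also have $\nabla D(R'v_m)\to0$.

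Let $g'\ne0$ be the projection of $g$ on $F^\perp$. For $h>0$ put $e=(v_m-hg')/\|v_m-hg'\|$. As $m\to\infty$, the denominator tends to $(1+h^2\|g'\|^2)^{1/2}>1$, so

$$D(R'e)\le D(R'v_m-R'hg')\le\tfrac L2R'^2h^2\|g'\|^2+o(1).$$

Convexity gives

$$\langle\nabla\Phi(Re),e\rangle\le\langle g,e\rangle+\frac{D(R'e)}{R'-R}\le-\frac{h\|g'\|^2}{(1+h^2\|g'\|^2)^{1/2}}+\frac{LR'^2h^2\|g'\|^2}{2(R'-R)}+o(1).$$

This is negative for small $h$ and then large $m$. Let $h\to0$ and let $m\to\infty$ sufficiently fast. ∎

We now define the basic mappings. Fix $c\in(0,1/8]$ and put $\kappa_j=(2-2^{-j})c$, so that $c=\kappa_0<\kappa_1<\dots<2c$. A *list* is a finite or infinite sequence of *blocks* $(e_j,f_j,R_j,\varepsilon_j)$, $j\ge1$. Here all the vectors $e_j,f_j$ are mutually orthogonal, $\|e_j\|=1$, $\|f_j\|\in\{0,1\}$, $R_j>0$ and $\varepsilon_j\in[0,1)$. Let $P_j$ be the projection on $\operatorname{span}\{e_j,f_j\}$, and define

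$$\begin{aligned}
\pi_j(x)&=\min\{R_j,(\langle x,e_j\rangle-|\langle x,f_j\rangle|)_+\},\\
Bx&=cx+\sum_j\big[(\kappa_j-c)P_jx-\kappa_j(1-\varepsilon_j)\pi_j(x)e_j\big],\\
T&=Id-B,\qquad \rho(x)=\max\{\|Tx\|,(1-c/4)\|x\|\}.
\end{aligned}\tag{2.5}$$

The mapping $T$ multiplies the $e_j$-coordinate by a factor in $[1-\kappa_j,1-\kappa_j\varepsilon_j]$, the $f_j$-coordinate by $1-\kappa_j$, and the remaining component by $1-c$. Hence $\rho(x)\le\|x\|$ and $\|Bx\|\le2c\|x\|$. Working block by block, we see that $B$ is $5c$-Lipschitz, and that $T$ is nonexpansive if all $f_j=0$.

**Lemma 2.2.** *Suppose that all $\varepsilon_j>0$. If $S:\mathcal H\to CB(\mathcal H)$ satisfies $\|w\|\le\rho(x)$ whenever $w\in Sx$, then $S$ is quasi-nonexpansive and admissible, and $Fix(S)=\{0\}$.*

*Proof.* The description of $T$ gives

$$\|x\|^2-\rho(x)^2\ge Q(x):=\frac c4\Big(\|x\|^2-\sum_j(1-\varepsilon_j)\langle x,e_j\rangle^2\Big).$$

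The quadratic form $Q$ is continuous, convex and positive away from $0$. Thus $Fix(S)=\{0\}$, $S0=\{0\}$ and $d_H(Sx,S0)\le\|x\|$. If $x_n\rightharpoonup x$, $w_n\in Sx_n$ and $x_n-w_n\to0$, then $Q(x_n)\le\|x_n\|^2-\|w_n\|^2\to0$. Weak lower semicontinuity of $Q$ gives $x=0$. ∎

Call a list of $j$ blocks *open* if $\varepsilon_i>0$ for $i<j$, while $\varepsilon_j=0$, $f_j=0$ and $\langle\nabla\Phi(R_je_j),e_j\rangle<0$.

**Lemma 2.3.** *For an open list, write $e=e_j$, $R=R_j$ and $\bar\varepsilon=\min\{1,\varepsilon_1,\dots,\varepsilon_{j-1}\}$. Let $d(x)$ be the distance from $x$ to the segment $[0,Re]$. Every run of $T$, from any initial time, satisfies*

$$d(z_k)\le(1+\alpha_kL)d(x_k)+\alpha_k(\|g\|+LR),\qquad d(x_{k+1})\le(1-\beta_*c\bar\varepsilon)\,d(z_k).\tag{2.6}$$

*Moreover, $x_k\to Re$, $z_k\to Re$, and $(z_k)$ takes infinitely many values.*

*Proof.* The point of the segment nearest to $x$ is $\pi_j(x)e$. We have $\|\nabla\Phi(x)\|\le\|g\|+LR+Ld(x)$ and $\|Tx-\pi_j(x)e\|\le(1-c\bar\varepsilon)d(x)$. These inequalities prove (2.6), and (C2) then gives $d(x_k)\to0$.

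Write $\langle\nabla\Phi(Re),e\rangle=-2h<0$ and $s_k=\langle x_k,e\rangle$. By convexity along the segment, $\langle\nabla\Phi(x_k),e\rangle\le-2h+Ld(x_k)\le-h$ for large $k$. Therefore

$$s_{k+1}\ge\min\{R,\langle z_k,e\rangle\}\ge\min\{R,s_k+h\alpha_k\}.$$

By (C3), $s_k\ge R$ eventually. Thus $x_k\to Re$ and $z_k\to Re$.

If $(z_k)$ took finitely many values, then $z_k=x_{k+1}=Re$ for all large $k$. This would give $\alpha_k\nabla\Phi(Re)=0$ for all large $k$, contrary to (C3). ∎

## 3. MAIN RESULTS

Two steering lemmas precede the theorems. The first uses the freedom of selection in (2.4).

**Lemma 3.4.** *For every $\lambda>0$ there is $c\in(0,1/8]$ with the following property. Let $t\ne0$, and let $k$ be large enough in terms of $t$. From every $x_k$ with $\|x_k\|\ge\exp(\lambda)\|t\|$, the iteration (2.4) with $N=1$ can reach $t$ in finitely many steps, using vectors $w_i$ with $\|w_i\|\le(1-c/4)\|z_i\|$.*

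*Proof.* Put $a=\lambda/(\lambda+\pi)$, $\theta=a\beta_*/2$ and $c=a\theta/2$. Identify a plane through $0$, $x_k$ and $t$ with $\mathbb C$. Write $t=\exp(\zeta)x_k$, where $\operatorname{Re}\zeta\le-\lambda$ and $|\operatorname{Im}\zeta|\le\pi$. Then $\operatorname{Re}\zeta\le-a|\zeta|$.

Let $n=\lceil|\zeta|/\theta\rceil$ and $\omega=\zeta/n$, so that $\theta/2\le|\omega|\le\theta$. For $\beta\in[\beta_*,1/2]$,

$$\Big|1+\frac{\exp(\omega)-1}{\beta}\Big|\le1-\frac{a|\omega|}\beta+\frac{|\omega|^2}{\beta^2}\le1-\frac{a|\omega|}{2\beta}\le1-c.$$

Prescribe $x_{i+1}=\exp(\omega)x_i$ for $n$ steps. The vector required at step $i$ is

$$w_i=\Big(1+\frac{\exp(\omega)-1}{\beta_i}\Big)x_i+\frac{1-\beta_i}{\beta_i}\alpha_i\nabla\Phi(x_i).$$

Since $\|x_i\|\ge\|t\|$, we have $\|\nabla\Phi(x_i)\|\le(L+\|g\|/\|t\|)\|x_i\|$. Hence $\|w_i\|\le(1-c+o(1))\|x_i\|$ and $\|z_i\|\ge(1-o(1))\|x_i\|$ as $k\to\infty$, uniformly in $x_k$ and $i$. ∎

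The second lemma steers a run by a single-valued perturbation with a small Lipschitz constant.

**Lemma 3.5.** *Let $a,\mu,Y,M>0$ satisfy $M\mu\le a/2$. There are $C\ge1$ and $b_0>0$, depending only on these numbers and $\beta_*$, for which the following holds.*

*Let $0<b\le b_0$ and $c=b^2$. Let $T$ come from an open list with last block $(e,0,R,0)$, and let $(\bar x_k)_{k\ge0}$ be a run of $T$ from some time on, with $\bar z_k=\bar x_k-\alpha_k\nabla\Phi(\bar x_k)$. Let $F$ be a finite-dimensional subspace containing the vectors of the list, and let $\gamma_0:[0,1]\to F$ be a $C^2$ curve with $\gamma_0(0)=e$. Suppose that, for unit vectors $f\perp F$, the curve $\gamma(\theta)=\gamma_0(\theta)+\theta Yf$ satisfies*

$$\|\gamma\|,\ \|\gamma'\|,\ \|\gamma''\|\le M,\qquad\langle\gamma,\gamma'\rangle\le-a.\tag{3.7}$$

*Then for each $\delta>0$ there are arbitrarily large times $k_2<K$, a unit vector $f\perp F$ and a mapping $E$ with finite-dimensional range that satisfy (a)–(d). Here $\widetilde T=Id-\widetilde B$ is obtained by replacing the last block with $(e,f,R,0)$, and $U$ is the closed $\mu R$-neighbourhood of $R\gamma([0,1])$.*

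(a) *$E$ is $Cb$-Lipschitz and vanishes outside $U$. Also $\|y+E(x)\|\le\|y\|$ whenever $\|y-x\|\le2c\|x\|$.*

(b) *For $k<k_2$ we have $\bar z_k\perp f$, $E(\bar z_k)=0$ and $\widetilde T\bar z_k=T\bar z_k$.*

(c) *The run of $\widetilde T+E$ from $\bar x_{k_2}$ at time $k_2$ has $z_k\in U$ for $k_2\le k<K$, and $\|x_K-R\gamma(1)\|<\delta$.*

(d) *Each value of $E$ is a nonnegative multiple of a vector within $Cb$ of $\gamma'([0,1])$. If $\gamma$ lies in $\operatorname{span}\{e,f\}$, each value of $E$ is within $\delta$ of this plane.*

*Proof.* Dividing all vectors by $R$ preserves the Lipschitz constants involved, so we assume $R=1$. The constants in $O(\cdot)$ depend only on $a,\mu,Y,M,\beta_*$, and $b_0$ is taken small in terms of them.

*Step 1: the times.* By Lemma 2.3, for any sufficiently large $k_0$ and all $k\ge k_0$, the given sequence follows $T$, $\alpha_kL\le b^2$ and $\|\bar z_k-e\|\le\mu/4$. Put

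$$\sigma_0(x)=\min\{1,d(x,\{\bar z_0,\dots,\bar z_{k_0}\})\}.$$

Since $(\bar z_k)$ takes infinitely many values, there is a first index $k_2>k_0$ with $\sigma_0(\bar z_{k_2})>0$. Define

$$\Theta_{k_2}=0,\qquad\Theta_{k+1}=(1+\beta_kb)\Theta_k+\beta_k\sigma_0(\bar z_k).$$

Then $0<\Theta_{k_2+1}\le1$ and $\Theta_k\to\infty$. Choose $K$ so large that $\lambda:=1/\Theta_K$ satisfies $\lambda\le b^2\Theta_{k_2+1}$ and $\|\bar x_K-e\|+M\lambda^2<\delta$. Put $\theta_k=\lambda\Theta_k$, $\theta_*=\theta_{k_2+1}$ and $\sigma=\lambda\sigma_0$. Then $\theta_K=1$, $\theta_*\le\lambda\le b^2$, and

$$\theta_{k+1}-\theta_k=\beta_k(b\theta_k+\sigma(\bar z_k))\quad(k\ge k_2),\qquad\lambda^2\le b^2\theta_k\quad(k>k_2).\tag{3.8}$$

Choose a unit vector $f$ orthogonal to $F$ and to $\bar z_0,\dots,\bar z_K$. This requires $\dim\mathcal H=\infty$, which we assume in this lemma and which holds whenever $r_\Phi(0)>0$. By (2.5), $\widetilde T\bar z_k=T\bar z_k$ for $k\le K$.

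*Step 2: the prescribed run.* Set $x_k=\bar x_k+\xi_k$, where $\xi_{k_2}=0$ and

$$\xi_k=\theta_*\gamma'(0)+\gamma(\theta_k)-\gamma(\theta_*)\qquad(k_2<k\le K).$$

Then $\|\xi_k\|\le M\theta_k$, $\langle\xi_k,f\rangle=Y\theta_k$ and $\|e+\xi_k-\gamma(\theta_k)\|\le M\lambda^2$. In particular, $\|x_K-\gamma(1)\|<\delta$. For $z_k=x_k-\alpha_k\nabla\Phi(x_k)$ we have

$$\|z_k-\bar z_k-\xi_k\|\le\alpha_kLM\theta_k\le Mb^2\theta_k.\tag{3.9}$$

Subtracting the equation for $\bar x_{k+1}$ shows that $(x_k)$ is a run of $\widetilde T+E$ exactly when, for $k_2\le k<K$,

$$E(z_k)=u_k:=\frac{\xi_{k+1}-(z_k-\bar z_k)}{\beta_k}+\widetilde Bz_k-\widetilde B\bar z_k.\tag{3.10}$$

Here $u_{k_2}=\sigma(\bar z_{k_2})\gamma'(0)$. For $k_2<k<K$, we use (3.8), (3.9), Taylor's formula and the $5b^2$-Lipschitz continuity of $\widetilde B$ to obtain

$$u_k=(b\theta_k+\sigma(\bar z_k))\gamma'(\theta_k)+O(b^2\theta_k).$$

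*Step 3: interpolation.* For $k_2<k<K$, put $\tau_k=\langle z_k,f\rangle/Y=\theta_k(1+O(b^2))$. Since $\theta_{k+1}\ge(1+\beta_*b)\theta_k$, these numbers lie in $(0,1)$, and consecutive ones satisfy $\tau_{k+1}-\tau_k\ge\beta_*b\theta_{k+1}/4$. As $\sigma$ is $b^2$-Lipschitz,

$$\omega_k:=u_k-(b\tau_k+\sigma(z_k))\gamma'(\tau_k)=O(b^2\theta_k).$$

Let $\omega:[0,1]\to\mathcal H$ interpolate the nodes $(0,0)$ and $(\tau_k,\omega_k)$ linearly and be constant after the last node. Then $\|\omega(\tau)\|=O(b^2\tau)$, and the spacing of the nodes shows that $\omega$ is $O(b)$-Lipschitz.

Let $\tau=\tau(x)$ be the point of $[0,1]$ nearest to $\langle x,f\rangle/Y$. Define

$$\chi(x)=\min\{1,(2-2\|x-\gamma(\tau)\|/\mu)_+\},\qquad E(x)=\chi(x)\big[(b\tau+\sigma(x))\gamma'(\tau)+\omega(\tau)\big].$$

For $k<k_2$ we have $\tau(\bar z_k)=\sigma(\bar z_k)=0$, which gives (b). For $k_2\le k<K$ we have $\|z_k-\gamma(\tau(z_k))\|\le\mu/4+O(b^2)\le\mu/2$. Thus $\chi(z_k)=1$ and (3.10) holds, which gives (c).

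*Step 4: properties (a) and (d).* The bracket defining $E$ is bounded by $O(b)$ and is $O(b)$-Lipschitz, while $\chi$ is $O(1)$-Lipschitz. Hence $E$ is $O(b)$-Lipschitz. Moreover, $E(x)=p\,(\gamma'(\tau)+v)$ with $p=\chi(x)(b\tau+\sigma(x))\in[0,2b]$ and $v=O(b)$.

If $p>0$, then $\|x-\gamma(\tau)\|<\mu$, so $x\in U$ and $\langle x,\gamma'(\tau)\rangle\le-a/2$. For $\|y-x\|\le2c\|x\|$ it follows that

$$\|y+E(x)\|^2-\|y\|^2\le p(-a+O(b))\le0.$$

Finally, suppose that $\gamma$ lies in $\operatorname{span}\{e,f\}$, and let $P$ be the projection on this plane. Then $(Id-P)\xi_k=0$, and $(Id-P)\widetilde Bx$ depends only on $(Id-P)x$. By (3.9) and (3.10), $(Id-P)\omega_k=O(\alpha_kL)$. This has norm at most $\delta$ when $k_0$ is large. ∎

We now prove the upper bound, by adapting the argument of [9, 1].

**Theorem 3.1.** *Let $\bar u$ be the unique solution of (1.1) for an admissible family. Every bounded run satisfies*

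$$\limsup_k\|x_k-\bar u\|\le r_\Phi(\bar u).$$

*If $\Phi$ is coercive, every run is bounded.*

*Proof.* The endpoint condition and demicontractivity give $\|w_k^{(i)}\|^2\le\|z_k\|^2+\eta\|z_k-w_k^{(i)}\|^2$. Put $V_k=\frac12\beta_*(1-\eta)\sum_ih_i\|z_k-w_k^{(i)}\|^2$. By (C1) and convexity,

$$\|x_{k+1}\|^2\le\|z_k\|^2-V_k\le\|x_k\|^2-2\alpha_k(\Phi(x_k)-\Phi(0))+\alpha_k^2\|\nabla\Phi(x_k)\|^2-V_k.\tag{3.11}$$

Recall that $\|\nabla\Phi\|^2\le2L(\Phi-\inf\Phi)$. Once $\alpha_kL\le1/2$, the norm can therefore increase only when $\Phi(x_k)\le2\Phi(0)-\inf\Phi$. For coercive $\Phi$, such points and their successors form a bounded set, so the run is bounded.

Now let the run be bounded, let $G=\sup_k\|\nabla\Phi(x_k)\|$, and let $r>r_\Phi(0)$. We claim that for some $\delta>0$ and all large $k$,

$$\|x_k\|\ge r\quad\Longrightarrow\quad\|x_{k+1}\|^2\le\|x_k\|^2-\delta\alpha_k.\tag{3.12}$$

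Otherwise (3.11) gives indices $k=k_n\to\infty$ with $\|x_k\|\ge r$ and

$$2\alpha_k(\Phi(x_k)-\Phi(0))+V_k<\alpha_k/n+\alpha_k^2G^2.$$

Along these indices, $\alpha_k>0$, $V_k\to0$ and $\limsup\Phi(x_k)\le\Phi(0)$. By demiclosedness and weak lower semicontinuity, every weak cluster point of $(x_{k_n})$ solves (1.1). Hence $x_{k_n}\rightharpoonup0$ and $\Phi(x_{k_n})\to\Phi(0)$, which contradicts $r>r_\Phi(0)$.

By (3.12) and (C3), $\|x_k\|<r$ infinitely often. We also have $\|x_{k+1}\|\le\|x_k\|+\alpha_kG$ for every $k$. Together with (3.12) and (C2), this gives $\limsup_k\|x_k\|\le r$. ∎

**Theorem 3.2.** *Let $\mathcal H$ be separable and $\nabla\Phi(\bar u)\ne0$. Suppose that $0<r<r_\Phi(\bar u)$ or $r=r_\Phi(\bar u)=\infty$. There is an admissible multivalued nonexpansive mapping $S$, whose values are closed balls, such that $Fix(S)=\{\bar u\}$ and the following hold for every $x_0$.*

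(i) *Some run from $x_0$ satisfies $\limsup_k\|x_k-\bar u\|\ge r_\Phi(\bar u)$.*

(ii) *Every sequence $(t_n)$ with $0<\|t_n-\bar u\|\le r$ is a subsequence of some run from $x_0$.*

*Proof.* Choose $\lambda>0$ with $\exp(\lambda)r<r_\Phi(0)$, or $\lambda=1$ if $r=\infty$. Take $c$ from Lemma 3.4. Choose $0<R_j<r_\Phi(0)$ with $R_j\to r_\Phi(0)$. Let $(l_j,y_j)$ enumerate, each infinitely often, all pairs consisting of an initial time and a point of a countable dense set.

We construct blocks $(e_j,0,R_j,\varepsilon_j)$ with $\varepsilon_j>0$, and times $K_j\ge\max\{j,l_j\}$. Writing $T_j$ for the mapping given by the first $j$ blocks, we require that:

* $\sum_{i\le j}\langle g,e_i\rangle^2<\|g\|^2$;
* for each $i\le j$, the run of $T_j$ from $y_i$ at time $l_i$ satisfies $\|x_{K_i}\|>R_i-1/i$.

Given $j-1$ blocks, the first requirement lets us apply Lemma 2.1 with $F=\operatorname{span}\{e_i:i<j\}$ and $R=R_j$. Append the block $(e^n,0,R_j,0)$. Because $e^n\rightharpoonup0$, the resulting mappings tend pointwise to $T_{j-1}$. For large $n$, the first requirement holds and, by (P), the earlier inequalities persist. Fix such an $n$ and put $e_j=e^n$. Lemma 2.3 supplies $K_j$. By (P) again, we can replace $\varepsilon_j=0$ by a small positive number.

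Let $T$ and $\rho$ come from the infinite list. By (P), each enumerated run of $T$ satisfies

$$\limsup_k\|x_k\|\ge r_\Phi(0).\tag{3.13}$$

The mapping $T$ is nonexpansive, and so is $Id-\alpha_k\nabla\Phi$ once $\alpha_k\le2/L$. Two runs with the same initial time therefore stay within a fixed multiple of their initial distance. By density, (3.13) holds for every initial point and time.

Define $Sx=\{w:\|w\|\le\rho(x)\}$. Then $d_H(Sx,Sy)=|\rho(x)-\rho(y)|\le\|x-y\|$, and Lemma 2.2 applies. Since $Tx\in Sx$, (3.13) proves (i). For (ii), follow $T$ until the time and the norm are large enough for Lemma 3.4 with $t=t_1$, and steer to $t_1$. Repeat for $t_2,t_3,\dots$. ∎

The last theorem shows that the failure does not depend on a freedom of selection.

**Theorem 3.3.** *Let $\mathcal H$ be separable, $\nabla\Phi(\bar u)\ne0$, $x_0\in\mathcal H$ and $\varepsilon\in(0,1)$. In each case below there is a single-valued, admissible, quasi-nonexpansive mapping $S$, with $Fix(S)=\{\bar u\}$ and $Id-S$ $\varepsilon$-Lipschitz, whose run from $x_0$ has the stated property.*

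(A) *If $0<r<r_\Phi(\bar u)$, every point of the closed ball of radius $r$ about $\bar u$ is the weak limit of a subsequence of the run.*

(B) *If $r_\Phi(\bar u)=\infty$, the run is norm dense in $\mathcal H$.*

*Proof.* **Constants.** In case (A), fix $R\in(r,r_\Phi(0))$ and put

$$\nu=r/R,\qquad a=Y^2=(1-\nu^2)/6,\qquad\psi(\theta)=\big(1-4Y^2\theta-(\nu^2+Y^2)\theta^2\big)^{1/2}.$$

The function $\psi$ decreases from $1$ to $Y$ on $[0,1]$. Let $M=2+\max_{0\le i\le2}\|\psi^{(i)}\|_\infty$ and $\mu=\min\{a/(2M),Y/5\}$. Let $(t_j)$ be dense in the ball of radius $r$.

In case (B), put $Y=1/3$, $a=1/15$, $M=1$ and $\mu=1/30$. Let $(t_j)$ be dense in $\mathcal H$.

In both cases take $C$ and $b_0$ from Lemma 3.5. Fix $b\le b_0$ such that $c=b^2\le1/8$ and $5c+2Cb\le\varepsilon$.

**The induction.** A *patch* is a $Cb$-Lipschitz mapping with finite-dimensional range that vanishes outside a set $\{x:d(x,\Gamma)\le s\}$, where $\Gamma$ is compact and $d(0,\Gamma)>s$. We call this set its *carrier*.

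At stage $j$ we add one block, one or two patches, and a time $K_j>K_{j-1}$, starting from $K_0=0$. Let $S_j$ be the sum of the mapping (2.5) for the first $j$ blocks and all patches chosen so far. We maintain three properties.

1. For $i\le j$ we have $\varepsilon_i>0$, $\|f_i\|=1$ and $f_i\perp g$. Also $\sum_{i\le j}\langle g,e_i\rangle^2<\|g\|^2$.
2. The carriers are disjoint. Each patch $E$ satisfies $\|Tx+E(x)\|\le\rho(x)$ for the present list and all its extensions.
3. The run of $S_j$ from $x_0$ satisfies $\|x_{K_i}-v_i\|<1/i$ for $i\le j$. Here $v_i=t_i+RY(e_i+f_i)$ in case (A), and $v_i=t_i$ in case (B).

These properties suffice. Disjointness of the carriers shows that $Id-S_j$ is $(5c+2Cb)$-Lipschitz and that $S_j$ converges pointwise to a mapping $S$. Lemma 2.2 applies to $S$, and (P) gives $\|x_{K_i}-v_i\|\le1/i$ for its run. Since $e_i+f_i\rightharpoonup0$, both conclusions follow.

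**Preparing stage $j$.** Write $S_{j-1}=Id-B'+E'$, where $E'$ is the sum of the old patches. By property 2, $\|S_{j-1}x\|\le(1-c\bar\varepsilon/4)\|x\|$, with $\bar\varepsilon$ as in Lemma 2.3. By (C2) and (C4), the run of $S_{j-1}$ tends to $0$. Let $F_0$ be a finite-dimensional subspace containing $g$, $t_j$, the old vectors $e_i,f_i$, and the range of $E'$.

In case (A), $R$ is already fixed. In case (B), put $W=\sup\|E'\|/\kappa_{j-1}$. Choose $R>60$ so large that the old carriers and all points $z_k$ of the old run lie in $\{\|x\|<R/9-1\}$, and

$$(\|t_j\|+W)(jR)^{\kappa_{j-1}/\kappa_j}\le b\beta_*^2cR/36.\tag{3.14}$$

This is possible because $\kappa_{j-1}<\kappa_j$.

Apply Lemma 2.1 to the span of the old $e_i,f_i$, and append the block $(e^n,0,R,0)$. Let $T$ be the resulting mapping (2.5), and let $(\bar x_k)$ be the run of $T+E'$ from $x_0$. The functionals $\langle\cdot,e^n\rangle$ tend to zero uniformly on compact sets. So there is $\mu'\in(0,1]$ such that, for large $n$, the line $\mathbb Re^n$ is at distance greater than $\mu'$ from every old carrier.

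Choose $k_1>K_{j-1}$, independently of $n$, such that the old run has norm below $\mu'/2$ at time $k_1$ and, for $k\ge k_1$, the inequalities (2.6) imply

$$d(x_k)\le\mu'/2\quad\Longrightarrow\quad d(z_k)\le\mu'\ \text{ and }\ d(x_{k+1})\le\mu'/2.$$

By (P), up to time $k_1$ the new run is arbitrarily close to the old one when $n$ is large. Thus the old inequalities in property 3 persist, and $d(\bar x_{k_1})\le\mu'/2$. By induction, $d(\bar z_k)\le\mu'$ and $E'(\bar z_k)=0$ for all $k\ge k_1$. Hence $(\bar x_k)$ is eventually a run of $T$.

We take $e_j=e=e^n$ with $n$ large, which also preserves the last inequality in property 1. We shall apply Lemma 3.5 with $F=F_0+\mathbb Re$ and $k_2>k_1$, and put $f_j=f$. The mapping $E$ from that lemma satisfies the inequality in property 2, by (a) and $\|Bx\|\le2c\|x\|$. It is enough to obtain property 3 with $\varepsilon_j=0$, since (P) then allows a small positive $\varepsilon_j$.

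**Case A.** Take $\gamma_0(\theta)=\theta t_j/R+\psi(\theta)e$. For large $n$,

$$\langle\gamma,\gamma'\rangle\le-2Y^2+(\psi+\theta\psi')\langle t_j,e\rangle/R\le-a,$$

so (3.7) holds. Also for large $n$, we have $\langle x,e\rangle\ge4\mu R$ on the new curve $R\gamma$, and $|\langle x,e\rangle|\le\mu R$ on all the old curves. Hence $U$ avoids $0$ and the old carriers.

Add the patch $E$ given by Lemma 3.5 with $\delta=1/j$. Since $R\gamma(1)=v_j$, parts (b) and (c) give property 3 with $K_j=K$.

**Case B.** Take $\gamma_0(\theta)=(1-3\theta/4)e$. Then $\gamma'=-3e/4+f/3$ and $\langle\gamma,\gamma'\rangle\le-11/144<-a$. Lemma 3.5, with a small $\delta$ fixed at the end, gives a patch $E$. Its carrier lies in $\{\|x\|\ge R/3\}$ and so avoids the old carriers. By (d) and $Cb\le1/2$, we have $\langle E(x),f-e\rangle\ge0$ for all $x$.

After time $K$, the component in $\operatorname{span}\{e,f\}$ will decay faster than all other components. We use this to insert a relatively small vector that later evolves into $t_j$.

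Write $\kappa=\kappa_j$ and $P=P_j$. Define points of the plane by

$$p_K=R(e/4+f/3),\qquad p_{k+1}=(1-\beta_k\kappa)p_k+\beta_kPE(p_k).$$

Part (a), with $y=(1-\kappa)p_k$, gives the first inequality below. The second follows by induction, starting from equality at $k=K$:

$$\|p_{k+1}\|\le(1-\beta_k\kappa)\|p_k\|,\qquad\langle p_k,f-e\rangle\ge\|p_k\|/5.\tag{3.15}$$

In particular, $\pi_j(p_k)=0$. Let $l$ be the first time with $\|p_l\|\le R/4$, and let $K_j$ be the first time with $\|p_{K_j}\|\le1/(2j)$. Since $E(0)=0$ and $2c+Cb<1$, a step reduces the norm by at most half. Thus $\|p_l\|\ge R/8$ and $\|p_{K_j}\|\ge1/(4j)$. As $E(p_k)=0$ for $k\ge l$,

$$\prod_{k=l}^{K_j-1}(1-\beta_k\kappa)^{-1}\le jR,\qquad K_j-K\le1+\frac{\log(2jR)}{\beta_*c}.\tag{3.16}$$

Define $q_k\in F_0$ backwards from $q_{K_j}=t_j$ by solving

$$q_{k+1}=q_k-\beta_kB'q_k+\beta_kE'(p_k+q_k)\qquad(l<k<K_j).$$

As a function of $q_k\in F_0$, the right side is the identity plus a contraction of $F_0$, so a solution exists. Since $\|q-\beta_kB'q\|\ge(1-\beta_k\kappa_{j-1})\|q\|$, we have

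$$(1-\beta_k\kappa_{j-1})(\|q_k\|+W)\le\|q_{k+1}\|+W.$$

Bernoulli's inequality gives $1-\beta_k\kappa_{j-1}\ge(1-\beta_k\kappa)^{\kappa_{j-1}/\kappa}$. Combining this with (3.16) and (3.14), we obtain

$$\|q_k\|\le b\beta_*^2cR/36\le b\beta_*s,\qquad\text{where } s:=\beta_*c\|p_l\|/2.\tag{3.17}$$

Add the second patch

$$E''(x)=\big(1-\|x-p_l\|/s\big)_+\,q_{l+1}/\beta_l.$$

It is $b$-Lipschitz by (3.17). Because $s\le\|p_l\|/32$, every $x$ in its carrier satisfies

$$R/9<\|x\|<R/3,\qquad\|Px\|\ge\tfrac{31}{33}\|x\|,\qquad\langle x,f-e\rangle\ge R/60>1.$$

This carrier is therefore disjoint from the others, and $\pi_j=0$ on it. For every extension of the list we have there

$$\|x\|^2-\|Tx\|^2\ge(2c-c^2)\|Px\|^2\ge c\|x\|^2,\qquad\|E''(x)\|\le cR/36\le c\|x\|/4.$$

Hence $\|Tx+E''(x)\|\le(1-c/4)\|x\|$ on the carrier, which verifies property 2.

The patch $E''$ does not affect the run before time $K$. Indeed, $\|z_k\|<R/9$ for $k<k_1$. For $k_1\le k<k_2$ we have $\langle z_k,f-e\rangle\le\mu'\le1$, and for $k_2\le k<K$ we have $\|z_k\|\ge R/3$. Thus $\|x_K-p_K\|<\delta$.

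Put $y_k=p_k$ for $K\le k\le l$, and $y_k=p_k+q_k$ for $l<k\le K_j$. Comparing norms by (3.15) and (3.17) shows that:

* $E''(y_k)=0$ for $k\ne l$;
* $E'(y_k)=0$ for $k\le l$;
* $E(y_k)=0$ for $k\ge l$.

For $q\in F_0$, formula (2.5) and $\pi_j(p_k)=0$ give $\|\widetilde B(p_k+q)-\kappa p_k-B'q\|\le|\langle q,e\rangle|$. Consequently, by (d), one step of (2.4) for $\widetilde T+E'+E+E''$ sends $y_k$ to a point within

$$\delta+R\|P_{F_0}e\|+2\alpha_k(\|g\|+LR)\tag{3.18}$$

of $y_{k+1}$, where $P_{F_0}$ is the projection on $F_0$.

Each step is $4$-Lipschitz. By (3.16), the number of steps is bounded independently of $n$, $\delta$ and $k_2$. Taking $n$ large, then $\delta$ small and $k_2$ large, makes (3.18) as small as we wish. We obtain $\|x_{K_j}-y_{K_j}\|<1/(2j)$. Since $\|y_{K_j}-t_j\|\le1/(2j)$, property 3 follows. ∎

**Corollary 3.1.** *Let $\mathcal H$ be separable, let $\Phi$ be coercive, and let $\nabla\Phi(\bar u)\ne0$. Fix any parameters satisfying (C1)–(C3). Over all runs of all admissible families for which $\bar u$ is the unique solution,*

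$$\max\ \limsup_k\|x_k-\bar u\|=r_\Phi(\bar u),\qquad\sup\ \limsup_k\Phi(x_k)=\sup_{\|x-\bar u\|\le r_\Phi(\bar u)}\Phi(x).$$

*Moreover, the following are equivalent:*

(i) *$r_\Phi(\bar u)=0$;*

(ii) *all these runs converge strongly to $\bar u$;*

(iii) *all these runs converge weakly;*

(iv) *all these runs satisfy $\Phi(x_k)\to\Phi(\bar u)$.*

*Proof.* Coercivity makes $r_\Phi(\bar u)$ finite. The upper bounds follow from Theorem 3.1, since $\Phi$ is Lipschitz on bounded sets. If $r_\Phi(\bar u)=0$, that theorem gives both equalities and (ii)–(iv).

If $r_\Phi(\bar u)>0$, apply Theorem 3.2 with a dense sequence of targets and let $r\uparrow r_\Phi(\bar u)$. This gives the lower bounds. Each of these runs has many cluster points and satisfies $\limsup_k\Phi(x_k)\ge\Phi(\bar u)+r\|\nabla\Phi(\bar u)\|$, so (ii)–(iv) fail. ∎

**Remark 3.1.** For coercive $\Phi$, the Lipschitz constant $1+\varepsilon$ of $S$ in Theorem 3.3(A) cannot be lowered to $1$. We use Suzuki's lemma [11]. It states that $y_k-x_k\to0$ whenever two bounded sequences satisfy

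$$x_{k+1}=(1-\beta_k)x_k+\beta_ky_k,\qquad\limsup_k(\|y_{k+1}-y_k\|-\|x_{k+1}-x_k\|)\le0,$$

with $0<\liminf\beta_k\le\limsup\beta_k<1$. For single-valued nonexpansive $S$, a bounded run has this form with $y_k=Sx_k+o(1)$. If $Fix(S)=\{\bar u\}$, demiclosedness then gives $x_k\rightharpoonup\bar u$.

The hypothesis $\nabla\Phi(\bar u)\ne0$ is also needed in Theorems 3.2 and 3.3. Without it, the run starting at $\bar u$ is constant.

## 4. EXAMPLES AND RESULTS

In this section $\mathcal H$ is separable and infinite-dimensional. The first example is the type of objective tested on the real line in [1].

**Example 4.1.** Let $\Phi(x)=\frac12\|Ax-y\|^2$, with $A$ a bounded linear operator between Hilbert spaces. For $v_n\rightharpoonup0$, we have $\Phi(\bar u+v_n)\to\Phi(\bar u)$ exactly when $Av_n\to0$.

If $A$ has closed range and finite-dimensional kernel, this forces $v_n\to0$, so $r_\Phi\equiv0$. Otherwise $A$ is not bounded below on any closed subspace of finite codimension. We can then choose orthonormal vectors $v_n$ with $Av_n\to0$, and scaling them gives $r_\Phi\equiv\infty$.

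For injective $A$ there are thus only two possibilities. Either $A$ is bounded below and (C5) holds, or Theorem 3.3(B) gives a dense run for every $\bar u$ with $A^*(A\bar u-y)\ne0$. For instance, take $\mathcal H=\ell^2$, $x_0=\bar u=0$ and

$$\Phi(x)=\tfrac12\big(x(1)-1\big)^2+\tfrac12\sum_{n\ge2}n^{-2}x(n)^2.$$

This objective is strictly convex. For any parameters satisfying (C1)–(C3), there is an admissible single-valued mapping whose run starts at the solution and is dense in $\ell^2$.

**Example 4.2.** Let $A$ be compact and injective, let $A^*y\ne0$, and let $s\ge0$. The function

$$\Phi(x)=\tfrac12\|Ax-y\|^2+\tfrac12(\|x\|-s)_+^2$$

is strictly convex and coercive, and it has a Lipschitz gradient. For $u_n\rightharpoonup0$, we have $\Phi(u_n)\to\Phi(0)$ exactly when $\limsup_n\|u_n\|\le s$. Hence $r_\Phi(0)=s$. By Corollary 3.1, the worst asymptotic error over problems with solution $0$ is exactly $s$.

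**Example 4.3.** The coercive function $\Phi(x)=(1+\|x\|^2)^{1/2}$ satisfies (C4) but not (C5). Weak convergence together with convergence of norms implies strong convergence, so $r_\Phi\equiv0$. Theorem 3.1 gives strong convergence to the unique solution for every admissible family.

**Conclusion.** Consider a coercive objective on a separable Hilbert space, and a unique solution that is not an unconstrained minimizer. Under (C1)–(C4), strong convexity in [1] can be weakened to the Kadec property at the solution, and no further. Changing the steps does not move this boundary, and neither does asking only for weak convergence or convergence of values. Our mappings depend on the prescribed parameters. We have not treated problems with several solutions or relaxations that approach zero.
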